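# The price of model streaming for Answer Set Programming with external computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model building framework of Eiter et al. evaluates a HEX-program along a graph of evaluation units. It either stores all intermediate answer sets, or streams them and re-evaluates units. We determine how much re-evaluation is unavoidable when external sources are black boxes that return truth values. Consider any fixed tree-shaped graph, any bounds on the numbers of intermediate answer sets, and any memory size above a logarithmic threshold. Up to polylogarithmic factors, the optimal worst-case cost is the value of a weighted pebbling problem on the tree. A buffered streaming algorithm attains this many unit evaluations. Conversely, on a negation-free program in which a unit evaluation is a single external call, every randomized algorithm needs this many calls just to decide consistency. We also determine the worst case over all graphs whose units have at most two predecessors. There, polynomial memory can force a quasi-polynomial number of evaluations where polynomially many would otherwise suffice, and it never forces more. For unrestricted graphs, a lower bound with an exponent of higher order would separate LOGSPACE from NP.

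## 1 Introduction

HEX-programs extend answer set programs with atoms whose truth is decided by external sources. Eiter et al. (2016) evaluate such a program by dividing it into *units*, which are arranged in an acyclic *evaluation graph*. The inputs of a unit are obtained by joining the outputs of its predecessors.

The framework comes with two algorithms. BuildAnswerSets keeps all intermediate results and evaluates each unit once per input. *Model streaming*, the variant used in their dlvhex system, keeps one input and one output per unit, and may therefore evaluate a unit many times on the same input. Eiter et al. point out this exchange of space for time (Section 5.4.1) but do not quantify it. One may hope that a better decomposition, a cache, or learned nogoods would give the memory use of the second algorithm at about the cost of the first.

We show how far such improvements can go if sources are accessed only through their truth values. Our contributions are as follows.

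- For a tree-shaped evaluation graph with bounds on its numbers of intermediate answer sets, we define a quantity $\mathit{cost}_B$ through a weighted pebbling problem. We give a streaming algorithm that stores $O(B)$ interpretations per unit and, for a fixed tree, makes $O(\mathit{cost}_B)$ unit evaluations (Theorem 1).

- For the same tree and bounds we construct a program on which *every* randomized algorithm with $S$ bits of memory needs $\Omega(\mathit{cost}_S)$ external calls, provided $S$ exceeds a logarithmic threshold (Theorem 2). This gives the whole tradeoff curve of each fixed tree up to polylogarithmic factors. The proof extracts an evaluation order from the behavior of an arbitrary algorithm.

- Suppose a graph has $k$ units, each with at most two predecessors and at most $N$ outputs, and let $h=\lfloor\log_2(k+1)\rfloor-1$. Then $kN^2(N/B)^{h-1}$ evaluations suffice, even if units share ancestors, and complete binary trees show that the exponent is optimal (Theorem 3). In particular, some programs of size $n$ need only polynomially many calls, but $n^{\Omega(\log n)}$ calls under a prescribed polynomial memory bound.

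- With arbitrarily many predecessors, a lower bound whose exponent grows faster than $\log k$ would imply LOGSPACE $\ne$ NP (Proposition 5).

Section 2 fixes the setting and Section 3 defines the cost. Sections 4 and 5 give the upper and the lower bound for trees, and Section 6 treats general graphs. We discuss related work in Section 7 and conclude in Section 8. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Evaluation Graphs

We use HEX-programs and evaluation graphs as defined by Eiter et al. (2016). Logarithms are binary. Let $\mathcal E$ be an evaluation graph with $k$ units. For a unit $u$, let $\mathit{preds}(u)$ be the units on which $u$ depends directly, and let ${\downarrow}u$ consist of $u$ and all units on which it depends transitively.

We assume a *root* $r$ such that ${\downarrow}r$ contains all units, and we omit the auxiliary final unit. The graph is a *tree* if every unit other than $r$ is a predecessor of exactly one unit.

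Let $\mathit{Out}(u)$ be the set of answer sets of the rules in ${\downarrow}u$, and $\mathit{In}(u)$ that of the rules in ${\downarrow}u\setminus\{u\}$. These are the expanded output and input interpretations at $u$. For $M\in\mathit{Out}(u)$ and $w\in{\downarrow}u$, let $M|w$ be the restriction of $M$ to the ground head atoms of ${\downarrow}w$. Outputs $M$ of $u$ and $M'$ of $u'$ are *compatible* if $M|w=M'|w$ for all $w\in{\downarrow}u\cap{\downarrow}u'$.

We need the following facts from Eiter et al. (Theorems 2–4, Propositions 2 and 5, and the proof of Theorem 6).

**Property 1.** The elements of $\mathit{In}(u)$ correspond bijectively, by union, to the pairwise compatible choices of one $M_c\in\mathit{Out}(c)$ for each $c\in\mathit{preds}(u)$. The elements of $\mathit{Out}(u)$ correspond bijectively, by union, to the pairs $(M,O)$ where $M\in\mathit{In}(u)$ and $O$ is a result of evaluating $u$ on $M$.

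A *unit evaluation* is one enumeration of the results of a unit on one input. As in model streaming, it can be suspended and resumed from its last result. BuildAnswerSets makes $\sum_u|\mathit{In}(u)|$ unit evaluations.

**Definition 1 (profile).** A *profile* $\mathbf N$ assigns a power of two $N_u\ge1$ to each unit. A program with given sources *respects* $\mathbf N$ if $|\mathit{Out}(u)|\le N_u$ for all $u$. We put
$$I_u=\prod_{c\in\mathit{preds}(u)}N_c,\qquad L=k+\sum_u\log N_u .$$

**Example 1.** Four leaf units choose a flight, a shuttle, a hotel and a venue, each from $N$ options. A unit *trip* asks a remote service whether the flight fits the shuttle, and a unit *site* does the same for the hotel and the venue. The root asks whether the trip fits the site. If each check lets at most $N$ combinations pass, then BuildAnswerSets makes at most $3N^2+4$ unit evaluations.

### 2.2 Evaluators with Bounded Memory

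**Definition 2 (evaluator).** Let $P$ be a program whose rules are fixed and whose oracle functions are unknown. An *$(S,T)$-evaluator* has a state of $S$ bits and a random string $\rho$.

In step $i=1,\dots,T$ it chooses a ground external atom and an interpretation, receives the truth value of the atom, and changes its state. The call is an arbitrary function of $i$, $\rho$ and the state. The new state is an arbitrary function of these and the answer. The final state and $\rho$ determine the verdict.

The evaluator is *correct* for $\mathbf N$ if, for all monotonic oracle functions under which $P$ respects $\mathbf N$, it decides with probability at least $2/3$ whether $P$ has an answer set.

Computation between calls is free, and an evaluator need not follow any evaluation graph.

## 3 Traversals and Their Cost

A *traversal* lists the units so that each comes after its predecessors. For the rest of this section, $\mathcal E$ is a tree.

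Given a buffer size $B\ge1$, let $W_u=\max(1,N_u/B)$. Intuitively, this is the number of buffer loads needed for the outputs of $u$. If a set $V$ of units is closed under predecessors, then $w\in V$ is *pending* in $V$ if it is not a predecessor of any unit in $V$. The *weight* $\mathit{wt}(V)$ is the product of $W_w$ over the pending units.

**Definition 3 (cost).** Let $\pi$ be a traversal and $V$ the set of units before $v$. Then
$$\mathit{load}_\pi(v)=I_v\prod_{\substack{w\text{ pending in }V\\ w\notin\mathit{preds}(v)}}W_w,
\qquad
\mathit{cost}_B(\mathcal E,\mathbf N)=\min_\pi\max_v\mathit{load}_\pi(v).$$

Thus the inputs of $v$ are charged once for every combination of buffer loads that is waiting elsewhere. Each unit contributes at most one factor to a load. Hence rounding arbitrary bounds to powers of two changes the cost by a factor of at most $2^k$, and
$$\mathit{cost}_B\le (S/B)^k\,\mathit{cost}_S\qquad\text{for }B\le S. \tag{1}$$

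**Example 2 (ctd.).** Whichever of *trip* and *site* comes second is processed while the other is pending. So $\mathit{cost}_B=N^3/B$ for $B\le N$.

It is not enough to consider *depth-first* traversals, in which every ${\downarrow}u$ is an interval.

**Example 3.** Let $\mathcal E_1$ be a join unit over two leaves. Let $\mathcal E_{j+1}$ be a join unit over two choice units, each of which has the root of its own copy of $\mathcal E_j$ as its only predecessor. In $\mathcal E_h$, give the join units the bound $b$ and all other units the bound $N=b^h$. Let $B=1$.

In a depth-first traversal, the last copy of $\mathcal E_1$ is processed while $h-1$ choice units are pending. This gives a load of $N^{h+1}$. Alternatively, process both copies recursively, then both choice units, and then the join. Now every load is at most $N^2b^{h-1}\le N^3$.

Optimal traversals can nevertheless be put into a normal form. Let $D_\pi(u)$ be the longest interval of $\pi$ that ends with $u$ and is contained in ${\downarrow}u$. Call $\pi$ *normal* if $\mathit{wt}({\downarrow}u\setminus D_\pi(u))\le W_u$ for all $u$.

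**Proposition 1.** For every tree, profile and buffer size, some normal traversal attains $\mathit{cost}_B$.

## 4 Buffered Model Streaming

The algorithm of this section works on every evaluation graph.

**Definition 4 (plan).** A *plan* is an ordered rooted tree on the units such that

1. its postorder is a traversal, and
2. the set $D(u)$ of units in the plan subtree at $u$ is contained in ${\downarrow}u$.

The children of $u$ in the plan are its *subtasks*.

The procedure below is a coroutine that yields *blocks*, i.e., nonempty sets of at most $B$ outputs. A block is *held* at a point of the execution if it is the variable of an enclosing loop, in the current invocation or in one of its direct or indirect callers. If a block $\beta$ of $w$ is held, we put $\mathit{cur}(w')=\{M|w' : M\in\beta\}$ for every $w'\in D(w)$. All sets are scanned in a fixed order.

```
Algorithm 1: Stream(u), where u has the subtasks w1,...,wq (q ≥ 0)

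buffer := ∅
for each block β1 of Stream(w1):
  ...
    for each block βq of Stream(wq):
      for each compatible choice of Mc ∈ cur(c), c ∈ preds(u):
        M := the union of the Mc
        for each result O of evaluating u on M:
          add M ∪ O to buffer
          if |buffer| = B: yield buffer; buffer := ∅
if buffer ≠ ∅: yield buffer
```

Call an input or output $M$ of $u$ *admissible* for an invocation of Stream$(u)$ if $M|w\in\mathit{cur}(w)$ for all $w\in{\downarrow}u\setminus D(u)$.

**Proposition 2.** An invocation of Stream$(u)$ evaluates $u$ once on each admissible input and on no other input. Its blocks partition the admissible outputs. In particular, Stream$(r)$ lists the answer sets of the program without repetition. It stores $O(B)$ interpretations per unit, together with positions in the buffers.

**Theorem 1.** For every tree $\mathcal E$, profile $\mathbf N$ and integer $B\ge1$ there is a plan with the following property. On every program that has the evaluation graph $\mathcal E$ and respects $\mathbf N$, Stream$(r)$ makes at most $k2^k\,\mathit{cost}_B(\mathcal E,\mathbf N)$ unit evaluations.

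## 5 Lower Bound and Tradeoff Theorem

### 5.1 The Hard Program

Fix a tree $\mathcal E$ and a profile $\mathbf N$. Put $n_u=\min(N_u,I_u)$ and $m_u=N_u/n_u$, and let $G_u$ be a set of $\log m_u$ fresh constants.

**Definition 5.** In the program $P(\mathcal E,\mathbf N)$, a unit $u$ with predecessors $c_1,\dots,c_d$ consists of the rules
$$
\begin{aligned}
p_u(z,0)\vee p_u(z,1)&\leftarrow &&(z\in G_u),\\
p_u(Z,V)&\leftarrow p_{c_i}(Z,V) &&(1\le i\le d),\\
&\leftarrow \&\mathit{rej}_u[p_{c_1},\dots,p_{c_d}]().
\end{aligned}
$$

Each unit lets a source accept or reject its input, copies the input, and guesses further bits. The program has $O(L)$ rules, no negation and no value invention, and $\mathcal E$ is an evaluation graph for it. A unit evaluation takes one external call.

### 5.2 From Evaluators to Traversals

We describe an evaluator by how quickly it moves through the inputs of each unit, at all time scales simultaneously. Informally, $t$ consecutive calls touch at most a fraction $1/\psi_u(t)$ of the inputs of $u$.

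**Definition 6 (coverage system).** Let $T$ be a power of two, let $\mathcal T=\{T/2^j : j=0,1,2,\dots\}$, and let $W_u=\max(1,N_u/S)$. A *coverage system* for $(S,T)$ is a family of functions $\psi_u:\mathcal T\to[1,\infty)$ that satisfies the following, where $\varphi_u(t)=\min(W_u,\psi_u(t))$.

- **(C1)** $\psi_u(t)\ge I_u/t$, and $\psi_u(T)\le6$.
- **(C2)** $\psi_u(t)$ is nonincreasing in $t$, and $t\psi_u(t)$ is nondecreasing.
- **(C3)** $\prod_{c\in\mathit{preds}(u)}\varphi_c(t)\le6^{|\mathit{preds}(u)|}\,\psi_u(t)$.

Memory enters through (C3). In any period of time, an evaluator can use about $S$ outputs of a predecessor for free, and it must search for any further ones.

**Proposition 3.** Suppose $P(\mathcal E,\mathbf N)$ has a correct $(S,T)$-evaluator, where $S\ge L$ and $T\le\prod_uN_u$ is a power of two. Then a coverage system for $(S,T)$ exists.

**Proposition 4.** If a coverage system for $(S,T)$ exists, then $\mathit{cost}_S(\mathcal E,\mathbf N)\le36^k\,T$.

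Together with Theorem 1, these give the main result.

**Theorem 2 (Tradeoff Theorem).** Let $\mathcal E$ be a tree and $\mathbf N$ a profile. Let $T^*(S)$ be the least $T$ for which $P(\mathcal E,\mathbf N)$ has a correct $(S,T)$-evaluator. There is an absolute constant $c_0$ such that:

(a) if $S\ge L$, then $T^*(S)\ge \mathit{cost}_S(\mathcal E,\mathbf N)/(2\cdot36^k)$;

(b) if $S\ge c_0kL$, then $T^*(S)\le k(4c_0kL)^k\,\mathit{cost}_S(\mathcal E,\mathbf N)$.

For a fixed tree, the two bounds differ by a factor polylogarithmic in $\max_uN_u$.

**Example 4 (ctd.).** For $O(\log N)\le S\le N$, the optimal number of calls on our seven-unit tree is $N^3/S$, up to polylogarithmic factors. Matching BuildAnswerSets thus takes about as much memory as storing all outputs of a unit.

With $B=1$, Algorithm 1 is plain backtracking along a traversal, in the memory regime of model streaming. By (1), part (a) gives
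$$T^*(S)\ge \frac{\mathit{cost}_1(\mathcal E,\mathbf N)}{2(36S)^k}.$$
So on a fixed tree, no algorithm with polylogarithmic memory improves on backtracking along the best traversal by more than a polylogarithmic factor in the worst case. The choice of traversal, on the other hand, can change the exponent by an arbitrary amount (Example 3).

## 6 General Evaluation Graphs

Shared ancestors do not make the worst case any worse, as long as joins are binary.

**Theorem 3.** Let $k\ge3$, let $h=\lfloor\log(k+1)\rfloor-1$, and let $B\le N$ be powers of two.

(a) Suppose an evaluation graph has $k$ units, each with at most two predecessors and with $|\mathit{Out}(u)|\le N$. Then, for a suitable plan, Stream$(r)$ makes at most $kN^2(N/B)^{h-1}$ unit evaluations.

(b) Let $\mathcal E$ be the complete binary tree of height $h$, which has at most $k$ units, and let all $N_u=N$. Every correct $(S,T)$-evaluator for $P(\mathcal E,\mathbf N)$ with $S\ge k(1+\log N)$ satisfies
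$$T\ge\frac{N^2}{24}\left(\frac{N}{72\,S}\right)^{h-1}.$$

The constants here are absolute, so the graph may grow with the program.

**Corollary 1.** For every integer $d\ge1$ there are programs of arbitrarily large size $n$, with profiles, such that BuildAnswerSets makes $n^{O(d)}$ external calls whenever the profile is respected, while every correct evaluator with $n^d$ bits of memory makes $n^{\Omega(\log n)}$ calls.

By part (a) with $B=1$, this quasi-polynomial growth is the worst possible for binary joins. For arbitrary joins, a stronger lower bound would have a major consequence.

**Proposition 5.** Suppose LOGSPACE $=$ NP. Then there is a deterministic algorithm with the following property. Given an evaluation graph with $k\ge2$ units and a bound $K$ on all $|\mathit{In}(u)|$ and $|\mathit{Out}(u)|$, it lists the answer sets with $(kK)^{O(\log k)}$ unit evaluations. It stores $O(k)$ interpretations and $O(k^2\log(kK))$ further bits.

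## 7 Related Work and Discussion

### 7.1 Related Work

**Evaluation of HEX-programs.** Work on reducing the cost of evaluation includes learning from external calls (Eiter et al. 2012), propagating learned constraints between units (Redl 2017), and evaluating sources on partial assignments (Eiter et al. 2018). We know of no lower bound in this literature that relates the number of calls to memory.

**Joins and constraint satisfaction.** Algorithm 1 is built from block nested-loop joins (Kim 1980). Bayardo and Miranker (1995) showed that small-space search for constraint problems loses at most a logarithmic factor in the exponent, and Theorem 3(a) is in the same spirit. Deeds et al. (2025) give a hierarchy of space-time upper bounds for sum-product queries and conjecture a lower bound. Their relations are given explicitly, so our results do not settle that conjecture.

**Tree pebbling.** After taking logarithms, Definition 3 is an instance of the generalized tree pebbling problem of Liu (1987), which extends register allocation (Sethi and Ullman 1970). Liu solves it in polynomial time by merging segments of the traversals of subtrees. Proposition 1 and the merging step of Proposition 4 are modeled on this structure. That depth-first traversals can be arbitrarily bad for pebbling is known (Jacquelin et al. 2011). In those works the pebbling value is the memory of a schedule. Here it is the logarithm of the number of calls that any algorithm needs.

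**Time-space lower bounds.** Cutting a computation into intervals and taking a union bound over memory states goes back to Borodin and Cook (1982). Dinur (2020) and Hao et al. (2026) apply this to problems with short outputs, by treating the calls to an outer oracle as the output of an inner computation. Proposition 3 uses their idea.

The closest result is that of Hao et al. They obtain a polynomial gap between bounded and unbounded memory for a two-level problem, also for quantum algorithms, and they suggest deeper nesting as a route to larger gaps. For classical algorithms, our nested problems have superpolynomial gaps, with matching bounds for every tree and profile.

Superpolynomial tradeoffs are also known for jumping automata on graphs (Edmonds et al. 1999). They can further be transferred from pebbling to random-oracle computations with long labels (Dwork et al. 2005; Dziembowski et al. 2011). In our setting the algorithm is unrestricted and each call returns one bit.

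### 7.2 Scope of the Lower Bounds

Choosing another decomposition, sharing constraints, projecting models and learning nogoods are all ways of using the $S$ bits of an evaluator. Theorems 2 and 3 therefore cover them.

The bounds are worst-case statements about sources that return only truth values. They do not apply to sources that list their accepted inputs, explain their answers, or decide partial inputs. Richer interfaces of this kind are thus a way around the tradeoff.

## 8 Conclusion

For each fixed tree-shaped evaluation graph with black-box sources, a good traversal and buffering achieve the optimal worst-case tradeoff between memory and re-evaluation, up to polylogarithmic factors. For graphs with binary joins, the worst-case price of streaming is quasi-polynomial.

### 8.1 Outlook

For graphs with shared ancestors we have determined only the worst case, and only for binary joins. An exact formula for individual series-parallel graphs would be a natural next step. It also remains open whether the polylogarithmic gap in Theorem 2 can be closed.

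## Appendix A Proofs

### Proof of Proposition 1

Among the optimal traversals, choose $\pi$ to minimize the sum, over all units $w$, of the number of maximal intervals of $\pi$ inside ${\downarrow}w$. Suppose that normality fails at $u$. Write
$$\pi=\gamma_0\alpha_1\gamma_1\cdots\alpha_q\gamma_q,$$
where the $\alpha_i$ are the maximal intervals inside ${\downarrow}u$. Put $x_i=\mathit{wt}(\alpha_1\cdots\alpha_i)$ and $y_i=\mathit{wt}(\gamma_0\cdots\gamma_{i-1})$. Then $x_{q-1}>W_u=x_q\ge1=x_0$, so the largest $x_i$ occurs at some $1\le i<q$.

No unit of $\gamma_i$ depends on a unit of ${\downarrow}u$, or conversely. The load of a unit of $\alpha_j$ is $y_j$ times a factor that depends only on the order inside ${\downarrow}u$. The load of a unit of $\gamma_i$ is $x_i$ times a factor that depends only on the order outside ${\downarrow}u$.

- If $y_i\le y_{i+1}$, swap $\gamma_i$ and $\alpha_{i+1}$. In the affected loads, $y_{i+1}$ becomes $y_i$ and $x_i$ becomes $x_{i+1}$.
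- Otherwise, swap $\alpha_i$ and $\gamma_i$. Then $y_i$ becomes $y_{i+1}$ and $x_i$ becomes $x_{i-1}$.

In both cases we obtain a traversal in which no load has increased.

It remains to count intervals. For $w\in{\downarrow}u$, the swap moves $\gamma_i$ next to another $\gamma$-interval or to an end of $\pi$, and so it cuts no interval inside ${\downarrow}w$. For $w=u$ it merges two intervals. For $w\notin{\downarrow}u$, the set ${\downarrow}u$ is contained in ${\downarrow}w$ or disjoint from it, so moving one $\alpha$-interval next to another does not increase the count. The sum has decreased, a contradiction. ∎

### Proof of Proposition 2

Call $\mathit{cur}$ *closed* if $M\in\mathit{cur}(w)$ and $w'\in{\downarrow}w$ imply $M|w'\in\mathit{cur}(w')$. We use induction on the plan, assuming that at the invocation $\mathit{cur}$ is defined and closed on the units before $D(u)$. For $u=r$ this assumption is vacuous.

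By induction the members of each $\beta_i$ are admissible, so $\mathit{cur}$ stays closed when $\beta_i$ is held. By Property 1 and closedness, an input $M$ is formed in the iteration $(\beta_1,\dots,\beta_q)$ iff $M|w\in\mathit{cur}(w)$ for all $w\in{\downarrow}u\setminus\{u\}$. This holds iff $M$ is admissible and $M|w_i\in\beta_i$ for all $i$.

Let $M$ be admissible. Then $M|w_1$ is admissible for Stream$(w_1)$, and so it lies in exactly one block $\beta_1$. While that block is held, $M|w_2$ is admissible for Stream$(w_2)$ and lies in exactly one block $\beta_2$, and so on. Hence $M$ is formed exactly once, and Property 1 gives the claim about outputs.

Each unit has at most one running or suspended invocation. It stores a buffer, an input, the last result, and its loop positions. The sets $\mathit{cur}(w)$ are restrictions of buffers and need no storage of their own. ∎

### Proof of Theorem 1

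Let $\pi$ be optimal and normal. If $w\in D_\pi(u)$, then $D_\pi(w)\subseteq D_\pi(u)$ by maximality. So these intervals define a plan with postorder $\pi$ and $D(u)=D_\pi(u)$.

At any point, the held blocks belong to units $w^1,\dots,w^p$ whose intervals $D(w^j)$ partition a prefix of $\pi$. Since $D(w^j)\subseteq{\downarrow}w^j$, every unit pending in this prefix is one of the $w^j$.

Let $\mathcal B_u$ be the set of all blocks that Stream$(u)$ ever yields. We show by induction along $\pi$ that
$$\text{the members of }\mathcal B_u\text{ are pairwise disjoint, and }|\mathcal B_u|\le2^{|{\downarrow}u|}W_u. \tag{2}$$

Let $H$ be the set of units pending in ${\downarrow}u\setminus D(u)$. These units are also pending in the prefix before $D(u)$, so $\mathit{cur}(x)\in\mathcal B_x$ for $x\in H$. Outside $D(u)$, an invocation of Stream$(u)$ reads $\mathit{cur}$ only on $H$. Its blocks are therefore determined by the tuple $(\mathit{cur}(x))_{x\in H}$.

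Different tuples have disjoint sets of admissible outputs, which gives disjointness. Each tuple gives at most one block that is not full. By normality,
$$|\mathcal B_u|\le \frac{N_u}{B}+\prod_{x\in H}|\mathcal B_x|\le W_u+2^{|{\downarrow}u|-1}W_u\le2^{|{\downarrow}u|}W_u .$$
This proves (2).

Now consider the evaluations of a unit $v$. They take place while blocks of $w^1,\dots,w^p$ are held, whose intervals partition the prefix before $v$. Each tuple of such blocks occurs at most once. Indeed, Stream$(w^1)$ is invoked once, Stream$(w^{j+1})$ is invoked once per block yielded by Stream$(w^j)$, and no invocation repeats a block. An evaluation is thus determined by this tuple and its input $M$.

The tuple in turn is determined by $M$ and the blocks of the pending units outside $\mathit{preds}(v)$. To see this, note that each $w^j$ lies in ${\downarrow}x$ for some pending $x$. Take $M'=M|x$ if $x\in\mathit{preds}(v)$, and otherwise take any member $M'$ of the block of $x$. By closedness the block of $w^j$ contains $M'|w^j$, and by (2) this identifies the block.

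The sets ${\downarrow}x$ of distinct pending units are disjoint. By (2), $v$ is therefore evaluated at most $2^k\mathit{load}_\pi(v)$ times. Summing over $v$ gives the result. ∎

### Proof of Proposition 3

*Step 1: the sources.* Let $Y_u=\bigcup_{w\in{\downarrow}u}G_w$ and $X_u=Y_u\setminus G_u$. Encode $x\in\{0,1\}^{X_u}$ by
$$\mathit{enc}(x)=\{p_c(z,x(z)) : c\in\mathit{preds}(u),\ z\in Y_c\}.$$

A family $A$ of sets $A_u\subseteq\{0,1\}^{X_u}$ defines sources as follows. Let $J$ be the set of true atoms over the input predicates of $\&\mathit{rej}_u$. The external atom is true iff $|J|\ge|X_u|$ and $J\ne\mathit{enc}(x)$ for all $x\in A_u$. This is the standard slice construction, and it is monotonic because all encodings have size $|X_u|$.

The answer is independent of $A$ unless $J$ is an encoding. We may thus regard every call as a pair $(w,x)$ that asks whether $x\in A_w$. By Property 1, $\mathit{In}(u)$ and $\mathit{Out}(u)$ correspond to
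$$Q_u=\prod_{c\in\mathit{preds}(u)}R_c\qquad\text{and}\qquad R_u=(A_u\cap Q_u)\times\{0,1\}^{G_u}.$$

Call $A$ *full* if every $A_u$ is an $n_u$-element subset of $Q_u$. Then $|Q_u|=I_u$ and $|R_u|=N_u$. Choose a full family $A$ uniformly at random, and let $Q_u$ and $R_u$ refer to it from now on. A call $(w,x)$ *tests* $y\in Q_u$ if $u\in{\downarrow}w$ and $x$ restricted to $X_u$ equals $y$.

For each unit $v$, obtain $A^v$ from $A$ by emptying every $A_w$ with $v\in{\downarrow}w$. Under $A^v$ the program respects $\mathbf N$ and has no answer set. Let *run $v$* be the run of the evaluator on $A^v$ with random string $\rho_v$, where the strings $\rho_v$ are independent.

*Step 2: run $v$ tests many inputs of $v$.* Fix $A$ and $y\in Q_v$. Modify $A^v$ by letting $v$ accept $y$ and then, going up to the root, letting each further unit on the path accept one of its inputs. The program now has an answer set and still respects $\mathbf N$.

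All newly accepted assignments extend $y$, so only calls that test $y$ are answered differently. By correctness, run $v$ tests $y$ with probability at least $1/3$. The expected fraction of $Q_v$ that it tests is thus at least $1/3$, and so this fraction is at least $1/6$ with probability at least $1/5$. By independence, the following holds with probability at least $5^{-k}$:

**(E1)** For every $v$, run $v$ tests at least $I_v/6$ elements of $Q_v$.

*Step 3: accepted inputs are hard to find.* Fix units $v$ and $u\in{\downarrow}v\setminus\{v\}$, a step $i$, a state $s$, and $1\le\ell\le T$. Start the evaluator at step $i$ in state $s$, on $A^v$ and with $\rho_v$. Consider the first $\ell$ distinct elements of $Q_u$ that it tests, or all of them if there are fewer. Put $p=n_u/I_u$. We claim that
$$\Pr[\text{more than }6\max(S,\ell p)\text{ of them lie in }A_u]\le2^{-6S}. \tag{3}$$

Condition on $\rho_v$ and on the sets $A_w$ with $w\in{\downarrow}u\setminus\{u\}$. This fixes $Q_u$. A permutation $\sigma$ of $Q_u$ acts on $\{0,1\}^{X_w}$ for each $w$ with $u\in{\downarrow}w$: it replaces the $X_u$-part of an assignment by its image if that part lies in $Q_u$. Applied to all these $A_w$ at once, $\sigma$ permutes the full families, and so it preserves the distribution.

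Let the *history* consist of the calls made so far, their answers, and the membership in $A_u$ of every tested element of $Q_u$. If $\sigma$ fixes all tested elements, then it fixes every call made, and so it preserves the history. Given the history, the remaining members of $A_u$ therefore form a uniformly random subset, of known size, of the untested elements.

The history determines the next call. Hence the successively tested elements behave like draws without replacement from an urn with a fraction $p$ of marked items. If the run ends early, we continue drawing arbitrarily. Any $j$ specified draws are all marked with probability at most $p^j$. For $j=\lfloor6\max(S,\ell p)\rfloor+1$, the probability in (3) is thus at most
$$\binom{\ell}{j}p^j\le(e\ell p/j)^j\le2^{-j}\le2^{-6S}.$$

There are at most $(kT)^2\,2^S\le2^{2L+S}\le2^{3S}$ choices of $(v,u,i,s,\ell)$. So the following fails with probability at most $2^{-3S}\le8^{-k}$:

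**(E2)** The event in (3) occurs for none of these choices.

Since $8^{-k}<5^{-k}$, we can fix $A$ and the $\rho_v$ so that (E1) and (E2) both hold.

*Step 4: the coverage system.* For $t\in\mathcal T$ with $t\ge1$, let $f_u(t)$ be the largest number of distinct elements of $Q_u$ that are tested in $t$ consecutive steps of some run $v$ with $u\in{\downarrow}v$. Put $\psi_u(t)=I_u/f_u(t)$. For $t<1$, put $\psi_u(t)=I_u/t$.

A call tests at most one element of $Q_u$. With (E1) this gives $f_u(1)=1$, $f_u(t)\le\min(t,I_u)$ and $f_u(T)\ge I_u/6$. Also $f_u(t)\le f_u(2t)\le2f_u(t)$ for $1\le t<T$. So $\psi_u\ge1$, and (C1) and (C2) hold. For $t<1$, (C3) holds because $\prod_c\varphi_c(t)\le\prod_cN_c=I_u$.

Let $t\ge1$. Consider $t$ consecutive steps of a run $v$ with $u\in{\downarrow}v$, and let $c\in\mathit{preds}(u)$. Let $g_c$ be the number of distinct $R_c$-components of the elements of $Q_u$ tested in these steps.

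A call that tests an element of $Q_u$ also tests its $X_c$-part, which lies in $A_c$. The steps test at most $f_c(t)$ elements of $Q_c$. There are two cases.

- If $m_c>1$, then $n_c=I_c$, and $g_c\le m_cf_c(t)=N_c/\psi_c(t)$.
- If $m_c=1$, then $n_c=N_c$. Apply (E2) to the unit $c$, the first of the steps, the state of the run at that step, and $\ell=f_c(t)$. This gives $g_c\le6\max(S,N_c/\psi_c(t))$.

We also have $g_c\le N_c$ and $\min(S,N_c)=N_c/W_c$. In both cases, therefore, $g_c\le6N_c/\varphi_c(t)$. The steps test at most $\prod_cg_c$ elements of $Q_u$. Hence $f_u(t)\le\prod_c6N_c/\varphi_c(t)$, which is (C3). ∎

### Proof of Proposition 4

Let $\tau_u$ be the largest $t\in\mathcal T$ with $\psi_u(t)\ge W_u$, which exists by (C1). If $\tau_u<T$, then (C2) gives
$$\psi_u(\tau_u)\le2\psi_u(2\tau_u)<2W_u. \tag{4}$$
If $\tau_u=T$, then $\psi_u(\tau_u)\le6\le6W_u$. In either case,
$$\psi_u(t)\le6\varphi_u(t)\ \text{ for }t\ge\tau_u,\qquad \varphi_u(t)=W_u\ \text{ for }t\le\tau_u. \tag{5}$$

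Put $C_u=6^{2|{\downarrow}u|-1}$. By induction we construct a traversal of ${\downarrow}u$ with labels $\theta(v)\in\mathcal T$ that do not increase along it, such that:

(i) for every $t\in\mathcal T$, the prefix $\{v:\theta(v)\ge t\}$ has weight at most $C_u\varphi_u(t)$;

(ii) every $v$ has load at most $C_u\,\theta(v)\,\varphi_u(\theta(v))$.

Merge the traversals of the predecessors of $u$ by decreasing labels. Among units with equal labels, keep those from the same subtree consecutive and in their given order. For a leaf the merged list is empty. Let $C'=\prod_c6C_c=C_u/6$.

Weights multiply over disjoint subtrees. By (i) and (C3), the units of the merged list with label at least $t$ therefore have weight at most
$$\prod_cC_c\varphi_c(t)\le C'\psi_u(t). \tag{6}$$

Let $v\in{\downarrow}c$ have label $t$. From any other subtree ${\downarrow}c'$, the units before $v$ are those with label at least $t$, or those with label greater than $t$. Their weight is at most $C_{c'}\varphi_{c'}(t)$, since $\varphi_{c'}$ is nonincreasing and at least $1$. By (ii) and (C3), the load of $v$ in the merged list is at most
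$$t\prod_cC_c\varphi_c(t)\le C'\,t\,\psi_u(t). \tag{7}$$

Now raise all labels below $\tau_u$ to $\tau_u$, without changing the order, and append $u$ with label $\tau_u$.

For $t>\tau_u$, (i) follows from (6) and (5). For $t\le\tau_u$, the prefix is all of ${\downarrow}u$, whose weight is $W_u=\varphi_u(t)$.

Since $t\psi_u(t)$ is nondecreasing, the bound $C't\psi_u(t)$ in (7) remains valid for the raised labels. It also holds for $u$, whose load is $I_u\le\tau_u\psi_u(\tau_u)$. All labels are now at least $\tau_u$, so (5) gives (ii). This completes the induction.

At the root, (ii), (C2) and (C1) bound every load by $C_rT\psi_r(T)\le36^k\,T$. ∎

### Proof of Theorem 2

(a) Every load is at most $\prod_uN_u$, so we may assume $T^*(S)\le\prod_uN_u$. Add dummy calls to reach the next power of two. This at most doubles the number of calls and keeps it within $\prod_uN_u$. Now apply Propositions 3 and 4.

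(b) An intermediate answer set of $P(\mathcal E,\mathbf N)$ is described by at most $L$ guessed bits. So Algorithm 1 needs at most $c_0kLB$ bits, for an absolute constant $c_0$, and it makes one call per unit evaluation. Take $B=\lfloor S/(c_0kL)\rfloor\ge S/(2c_0kL)$, and apply Theorem 1 and (1). ∎

### Proof of Theorem 3

(a) Build the plan by depth-first search from $r$. At a unit $u$, repeatedly descend to an unvisited predecessor $c$ for which ${\downarrow}c$ contains the most unvisited units, and make it the next subtask of $u$. Then $u$ has at most two subtasks. If it has two, then $|D(w_2)|\le|D(w_1)|$, and so $|D(u)|+1\ge2(|D(w_2)|+1)$.

Let $d(u)$ count the second subtasks on the plan path from $r$ to $u$, including $u$. Then $2^{d(u)}(|D(u)|+1)\le k+1$. Hence $d(u)\le h$ always, and $d(u)\le h-1$ if $u$ has two subtasks.

Each invocation yields at most $N/B$ blocks, so Stream$(u)$ is invoked at most $(N/B)^{d(u)}$ times. One invocation evaluates $u$ at most $|\mathit{In}(u)|\le N^2$ times. If $u$ has at most one subtask, it does so at most $(N/B)B^2=NB$ times. In both cases $u$ is evaluated at most $N^2(N/B)^{h-1}$ times in total.

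(b) As in the proof of Theorem 2(a), we may assume that Proposition 3 applies after at most doubling $T$. Let $W=N/S$. If $W<72$, the claim follows from $6T\ge T\psi_r(T)\ge N^2$.

Let $W\ge72$. Then $\tau_u<T$ for all $u$ by (C1), so (4) holds. A unit $u$ of height $1$ satisfies
$$N^2\le\tau_u\psi_u(\tau_u)<2W\tau_u .$$

For a higher unit $u$, let $t$ be the smaller of the values $\tau_c$ of its two predecessors. By (C3), $\psi_u(t)\ge W^2/36\ge W$, so $t\le\tau_u$. Then (C2) and (4) give $tW^2/36<2W\tau_u$, that is, $\tau_u>tW/72$. By induction on the height,
$$6T\ge T\psi_r(T)\ge\tau_rW\ge\frac{N^2}{2}\left(\frac W{72}\right)^{h-1}.$$
Undoing the doubling gives the bound. ∎

### Proof of Corollary 1

Use the programs of Theorem 3(b) with $k=2^{h+1}-1$ and $N=(k+1)^{2d+2}$. Their size satisfies $k\le n\le k(\log k)^{O(1)}$. BuildAnswerSets makes at most $kN^2$ calls.

For large $h$, the value $S=(k+1)^{d+1}$ exceeds both $n^d$ and $k(1+\log N)$, and $N/(72S)\ge k$. So $T\ge k^{h-1}=n^{\Omega(\log n)}$. ∎

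### Proof of Proposition 5

A *context* fixes pairwise compatible outputs for a set $V$ of units that is closed under predecessors. It is stored as their union. We define a deterministic coroutine List$(u)$ that lists the outputs of $u$ compatible with the context. Let $n=|{\downarrow}u\setminus V|$. If $n=0$, the only such output is read off the context.

Otherwise, if some predecessor $a$ has $|{\downarrow}a\setminus V|>n/2$, loop over List$(a)$ and in each iteration extend the context by the current output. If there is no such predecessor, perform a single iteration with the given context. There are at most $K$ iterations. In each, every predecessor $c$ has at most $n/2$ units of ${\downarrow}c$ outside the context.

Within an iteration, consider the graph whose vertices are the pairs $(c,i)$ such that $c\in\mathit{preds}(u)$ and List$(c)$ has an $i$-th element. Its edges join compatible elements of different predecessors. By Property 1, the inputs of $u$ compatible with the context correspond to the cliques with one vertex for each $c$. There are at most $K$ of them.

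Whether a partial choice of vertices extends to such a clique is a problem in NP. By assumption it can be decided in $O(\log(kK))$ space and $(kK)^{O(1)}$ time. Backtracking with this test lists all the cliques using $(kK)^{O(1)}$ tests. We do not store the graph: each bit that a test reads is recomputed by at most two successive runs of List on predecessors. For each clique we recompute its elements, evaluate $u$ on their union, and yield the resulting outputs.

Let $F(n)$ be the largest number of unit evaluations made when at most $n$ units of ${\downarrow}u$ lie outside the context. Then $F(0)=0$ and
$$F(n)\le F(n-1)+(kK)^{O(1)}\bigl(F(\lfloor n/2\rfloor)+1\bigr).$$
So $F(n)\le n\,(kK)^{O(1)}(F(\lfloor n/2\rfloor)+1)$, and hence $F(k)=(kK)^{O(\log k)}$.

Simultaneously active invocations with $n>0$ belong to distinct units. Each stores $O(1)$ interpretations and $O(k\log(kK))$ further bits. Running List$(r)$ with the empty context proves the claim. ∎
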